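# All Relationships Among Twenty Nonsmooth Constraint Qualification Conditions in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Asadi and Soleimani-damaneh introduced twenty constraint qualification conditions for finitely many locally Lipschitz inequalities, using Clarke's generalized gradient and Mordukhovich's subdifferential, and proved several implications between them. We determine all logical relationships among these conditions in Asplund spaces, including those with several premises. Exactly 66 combinations of the conditions occur. Exactly 52 occur in each space of finite dimension at least two, and exactly 63 in each infinite-dimensional Asplund space with weak* angelic dual ball, for example in each infinite-dimensional reflexive space. We construct an Asplund space in which all 66 occur.

**Keywords** Constraint qualification · Alternative theorems · Mordukhovich's subdifferential · Clarke's generalized gradient · Asplund space · Weak* topology

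**Mathematics Subject Classifications (2020)** 49J52 · 90C48 · 46B26

## 1 Introduction

The comparison of constraint qualification (CQ) conditions is an old subject in optimization. For differentiable data see [2], and for nonsmooth versions of the classical conditions see [10, 11, 14]. More recently, Hamada, Hayano and Teramoto [8] tabulated the classical conditions for generic smooth families of constraints, and Zuo et al. [15] compared CQ and regularity conditions through implications and counterexamples.

The work closest to ours is that of Asadi and Soleimani-damaneh [1]. They consider twenty CQ conditions, ten formulated with Clarke's generalized gradient and ten with Mordukhovich's subdifferential. Their main result [1, Theorem 9] is a list of one-way implications. The step from the Mordukhovich linear independence condition to the Cottle condition assumes that a certain convex hull is closed, as their infinite alternative theorem requires. The steps from the Cottle condition to those of Zangwill, Kuhn–Tucker and Abadie assume that the active constraints are convex.

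We extend this list to a complete one. In Asplund spaces, nine of the ten Mordukhovich conditions are equivalent to their Clarke counterparts, and each of these nine equivalences characterizes Asplund spaces. Several further implications hold without closedness or convexity. We then show that every combination of conditions permitted by our implications is realized by some problem, so no valid relationship is missing. We know of no earlier classification of this kind for nonsmooth constraints.

The answer depends on the space. The closedness assumption of [1] can be deleted if and only if the Asplund space is finite-dimensional. It can be replaced by the Abadie condition when the dual ball is weak* angelic, but not in every Asplund space. This accounts for the three counts 52, 63 and 66 in our main result, Theorem 7.

Section 2 collects the tools we need, and Section 3 gives alternative theorems for Mordukhovich's subdifferential. Section 4 proves the relationships between the CQ conditions and states the classification. Section 5 contains the constructions that complete its proof.

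## 2 Preliminaries

Throughout, $Z\neq\{0\}$ is a real Asplund space, that is, a Banach space whose separable subspaces have separable duals. The closed unit ball of $Z^*$ is $B^*$.

Let $\varphi$ be Lipschitz near $x$. Clarke's directional derivative
$$\varphi^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}{t}$$
is continuous in $d$. It is the support function of the nonempty weak* compact convex set $\partial_C\varphi(x)$; see [4]. When $\varphi(0)=0$, we denote by $\varphi'_-(d)$ and $\varphi'_+(d)$ the lower and upper limits of $\varphi(td)/t$ as $t\downarrow0$. Both are Lipschitz in $d$, and
$$-\varphi^\circ(0;-d)\le\varphi'_-(d)\le\varphi'_+(d)\le\varphi^\circ(0;d).\tag{1}$$

A functional $\xi$ is an *$\varepsilon$-subgradient* of $\varphi$ at $x$ if
$$\liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle\xi,y-x\rangle}{\|y-x\|}\ge-\varepsilon .$$
The $0$-subgradients form the Fréchet subdifferential $\widehat\partial\varphi(x)$. In any Banach space, Mordukhovich's subdifferential $\partial_M\varphi(x)$ consists of the weak* limits of sequences of $\varepsilon_j$-subgradients at points $x_j\to x$, where $\varepsilon_j\to0$ [12, Theorem 1.89].

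The following facts are in [12]; see in particular Theorems 2.33, 2.34, 3.46 and 3.57 and Proposition 1.107 there.

**Theorem 1** [12, 13] *Let $\varphi,\varphi_1,\dots,\varphi_m$ be Lipschitz near $x\in Z$.*

(i) *Bounded sequences in $Z^*$ have weak\* convergent subsequences. The set $\partial_M\varphi(x)$ consists of the weak\* limits of sequences $\xi_j\in\widehat\partial\varphi(x_j)$ with $x_j\to x$.*

(ii) *$\partial_C\varphi(x)$ is the weak\* closed convex hull of $\partial_M\varphi(x)$.*

(iii) *$\partial_M(\max_i\varphi_i)(x)\subseteq\operatorname{conv}\bigcup_i\partial_M\varphi_i(x)$. Adding to $\varphi$ a function with strict derivative $0$ at $x$ does not change $\partial_M\varphi(x)$.*

(iv) *Let $\psi$ be proper, convex and lower semicontinuous, and let $\varphi+\psi$ have a finite local minimum at $x$. For each $\delta>0$ there are $x',x''$ within $\delta$ of $x$ and $\xi\in\widehat\partial\varphi(x')$ with $-\xi\in\partial\psi(x'')+\delta B^*$.*

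**Definition 1** The space $Z$ has an *angelic dual ball* if every point in the weak* closure of a bounded set $E\subseteq Z^*$ is the weak* limit of a sequence in $E$.

Weakly compactly generated spaces have this property [7]. In particular, so do separable spaces and reflexive spaces.

**Definition 2** Let $\partial$ be $\partial_C$ or $\partial_M$. A locally Lipschitz function $\varphi$ is *$\partial$-pseudoconvex at $0$* if $\varphi(x)<\varphi(0)$ implies $\langle\zeta,x\rangle<0$ for all $\zeta\in\partial\varphi(0)$.

## 3 Alternative Theorems

The set $\partial_M\varphi(x)$ need not be weak* closed [3]. Nevertheless, every $d\in Z$ attains its supremum on it. The argument is the one underlying Theorem 1(ii) in [13].

**Lemma 2** *If $\varphi$ is Lipschitz near $0$, then $\varphi^\circ(0;d)=\max\{\langle\zeta,d\rangle:\zeta\in\partial_M\varphi(0)\}$ for every $d\in Z$.*

*Proof* By Theorem 1(ii), the supremum is $\varphi^\circ(0;d)$. By Theorem 1(i), there are $x_j\to0$ and $\xi_j\in\widehat\partial\varphi(x_j)$ with $\langle\xi_j,d\rangle\to\varphi^\circ(0;d)$. The sequence $(\xi_j)$ is bounded. The limit of a weak* convergent subsequence lies in $\partial_M\varphi(0)$ and attains the supremum. □

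This gives a Gordan-type theorem which, unlike [1, Theorem 6], applies to Mordukhovich's subdifferential without a closedness assumption.

**Theorem 3** *Let $\varphi_1,\dots,\varphi_m$ be Lipschitz near $0$. Exactly one of the following holds:*

(i) $0\in\operatorname{conv}\bigcup_i\partial_C\varphi_i(0)$;

(ii) *there is $d\in Z$ with $\langle\zeta,d\rangle<0$ for all $\zeta\in\bigcup_i\partial_M\varphi_i(0)$.*

*Proof* By Lemma 2, $d$ satisfies (ii) if and only if $\varphi_i^\circ(0;d)<0$ for all $i$, that is, if and only if $d$ is negative on the set in (i). That set is weak* compact, being the convex hull of finitely many weak* compact convex sets. The separation theorem gives the result. □

In the next theorem, (a) is an error bound of Ioffe's type [9]. For weakly compactly generated spaces, the passage from weak* closures to sequences in (b) goes back to Borwein and Fitzpatrick [3]; see also [13].

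**Theorem 4** *Let $\varphi$ be Lipschitz near $0$ with $\varphi(0)=0$. Then $0\in\partial_M\varphi(0)$, or both of the following hold:*

(a) *there is $c>0$ with $c\operatorname{dist}(x,\{\varphi\le0\})\le\max\{\varphi(x),0\}$ for all $x$ near $0$;*

(b) *if $Z$ has an angelic dual ball, then $\varphi'_-(d)<0$ for some $d\in Z$.*

*Proof* Suppose that $0\notin\partial_M\varphi(0)$.

(a) There are $c,r>0$ such that $\varphi$ is Lipschitz on the closed ball of radius $r$ and all its Fréchet subgradients there have norm at least $2c$. Let $x$ be near $0$ with $\varphi(x)>0$. Ekeland's principle gives a point $y$ that minimizes $\max\{\varphi,0\}+c\|\cdot-y\|$ on this ball and satisfies $c\|y-x\|\le\varphi(x)$. For small $x$, the point $y$ is interior. If $\varphi(y)>0$, then Theorem 1(iv) gives a Fréchet subgradient of norm less than $2c$ near $y$, which is impossible. Hence $\varphi(y)\le0$.

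(b) Suppose that $\varphi'_-\ge0$ on $Z$. Let $F$ be a finite-dimensional subspace and $\delta>0$. Since the unit sphere of $F$ is compact, the restriction of $\varphi+\delta\|\cdot\|$ to $F$ has a local minimum at $0$. Apply Theorem 1(iv) with $\psi=\delta\|\cdot\|$ on $F$ and $\psi=+\infty$ elsewhere. We obtain $\xi\in\widehat\partial\varphi(x')$ with $\|x'\|\le\delta$ and $\|\xi|_F\|\le2\delta$.

Fix $e\in Z$ and $e^*\in Z^*$ with $\langle e^*,e\rangle=1$. By the preceding paragraph, $0$ is in the weak* closure of each set
$$E_n=\{\xi\in\widehat\partial\varphi(x):\ \|x\|<1/n,\ |\langle\xi,e\rangle|<1/(2n)\}.$$
Hence $0$ is in the weak* closure of the bounded set $\bigcup_{n>1/r}(E_n+e^*/n)$. Choose $\xi_j\in E_{n_j}$ with $\xi_j+e^*/n_j\to0$ weak*. The value of $\xi_j+e^*/n_j$ at $e$ exceeds $1/(2n_j)$, so $n_j\to\infty$. Therefore $\xi_j\to0$ weak* and $0\in\partial_M\varphi(0)$, a contradiction. □

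## 4 Constraint Qualification Conditions

Let $U\subseteq Z$ be convex and let $g_1,\dots,g_m:Z\to\mathbb R$ be locally Lipschitz. We consider problems with feasible set
$$S=\{x\in U:\ g_i(x)\le0,\ i=1,\dots,m\}.$$
The objective function plays no role. After a translation, the feasible point under study is $0$. Put $I=\{i:g_i(0)=0\}$.

We use the definitions of [1]. The cones of feasible, attainable and tangent directions are as follows.

- $D$ consists of the $d\ne0$ with $td\in S$ for all small $t>0$.
- $A$ consists of the $d\neq0$ of the form $\lim_{t\downarrow0}\alpha(t)/t$, where $\alpha(t)\in S$ for all small $t>0$.
- $T$ consists of the limits of sequences $\lambda_kx_k$, where $\lambda_k>0$, $x_k\in S$ and $x_k\to0$.

For $\partial=\partial_C$ or $\partial=\partial_M$, put
$$G=\{d:\ \langle\zeta,d\rangle<0\ \text{ for all } i\in I \text{ and all }\zeta\in\partial g_i(0)\},$$
$$H=\{d:\ \text{for each } i\in I \text{ there is }\zeta\in\partial g_i(0)\text{ with }\langle\zeta,d\rangle<0\}.$$
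Define $G'$ and $H'$ in the same way with $\le$ in place of $<$. Eighteen of the conditions are given in Table 1.

**Table 1** Nine pairs of CQ conditions

| Requirement | $\partial=\partial_C$ | $\partial=\partial_M$ |
|---|---|---|
| Slater: $U$ is open, each $g_i$ ($i\in I$) is $\partial$-pseudoconvex at $0$, and some $\bar x\in S$ has $g_i(\bar x)<0$ for all $i\in I$ | SCCQ | SMCQ |
| Cottle: $U$ is open and $\operatorname{cl}G=G'$ | CCCQ | CMCQ |
| Zangwill: $\operatorname{cl}D=G'$ | ZCCQ | ZMCQ |
| Kuhn–Tucker: $\operatorname{cl}A=G'$ | KTCCQ | KTMCQ |
| Abadie: $T=G'$ | ACCQ | AMCQ |
| $U$ is open and $\operatorname{cl}H=H'$ | CQ-1 | CQ-5 |
| $\operatorname{cl}D=H'$ | CQ-2 | CQ-6 |
| $\operatorname{cl}A=H'$ | CQ-3 | CQ-7 |
| $T=H'$ | CQ-4 | CQ-8 |

The other two are the linear independence conditions.

**LICCQ**: $U$ is open and $0\notin\sum_{i\in I}\lambda_i\partial_Cg_i(0)$ for every nonzero $\lambda\in\mathbb R^I$.

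**LIMCQ**: $U$ is open and $0\notin\operatorname{conv}\bigcup_{i\in I}\partial_Mg_i(0)$.

**Lemma 5**

(a) *The sets $G,G',H,H'$ do not depend on the choice of $\partial$. They are described, respectively, by the inequalities*
$$g_i^\circ(0;d)<0,\qquad g_i^\circ(0;d)\le0,\qquad g_i^\circ(0;-d)>0,\qquad g_i^\circ(0;-d)\ge0\qquad(i\in I).$$
*In particular, $G$ and $H$ are open, and $G'$ and $H'$ are closed.*

(b) $\operatorname{cl}D\subseteq\operatorname{cl}A\subseteq T\subseteq H'$.

(c) *CCCQ holds if and only if $U$ is open and $G\ne\emptyset$.*

(d) *Suppose that LIMCQ holds and $I\neq\emptyset$, and put $\varphi=\max_{i\in I}g_i$. Then*
$$G'\subseteq A\cup\{0\}=\{\varphi'_+\le0\},\qquad T=\{\varphi'_-\le0\},\qquad \operatorname{int}G'=G.$$

*Proof* (a) Apply Lemma 2 to $d$ and to $-d$.

(b) We have $D\subseteq A\subseteq T$, and $T$ is closed. If $d\in T$ and $i\in I$, the Lipschitz property gives $(g_i)'_-(d)\le0$. So $d\in H'$ by (1).

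(c) Since $0\in G'$, CCCQ forces $G\ne\emptyset$. Conversely, if $e\in G$ and $d\in G'$, then $d+se\in G$ for all $s>0$.

(d) Near $0$, the set $S$ coincides with $\{\varphi\le0\}$. Theorem 1(iii) gives $0\notin\partial_M\varphi(0)$. By Theorem 4(a) and the Lipschitz property, $\operatorname{dist}(x,S)$ and $\max\{\varphi(x),0\}$ are within constant factors of each other near $0$. This proves the formulas for $A$ and $T$. Since $\varphi'_+=\max_{i\in I}(g_i)'_+$, (1) gives $G'\subseteq A\cup\{0\}$.

Finally, let $d\in\operatorname{int}G'$. Every $\zeta\in\partial_Mg_i(0)$ with $i\in I$ is nonzero and is nonpositive near $d$. Hence $\langle\zeta,d\rangle<0$, and $d\in G$. □

The next theorem contains all the implications of [1, Theorem 9] for Asplund spaces. The first implication in (ii), the implication SCCQ $\Rightarrow$ CCCQ, the first chain in (iv), part (ix), and the convex case of (x) are from [1]. So are SCCQ $\Rightarrow$ SMCQ and CCCQ $\Rightarrow$ CMCQ.

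**Theorem 6**

(i) *The two conditions in each row of Table 1 are equivalent.*

(ii) *LICCQ $\Rightarrow$ CCCQ $\Rightarrow$ LIMCQ $\Rightarrow$ CQ-1.*

(iii) *SCCQ implies CCCQ, ZCCQ, KTCCQ and ACCQ.*

(iv) *CQ-2 $\Rightarrow$ CQ-3 $\Rightarrow$ CQ-4. Moreover, ZCCQ and ACCQ together imply KTCCQ.*

(v) *If both members of one of the pairs (ZCCQ, CQ-2), (KTCCQ, CQ-3), (ACCQ, CQ-4) hold, then the two members of each pair are equivalent.*

(vi) *If CCCQ holds, then ACCQ $\Rightarrow$ KTCCQ $\Leftrightarrow$ ZCCQ, and CQ-2 $\Leftrightarrow$ CQ-3.*

(vii) *LIMCQ, ACCQ and CQ-4 together imply CCCQ.*

(viii) *If $Z$ has an angelic dual ball, then LIMCQ and ACCQ together imply CCCQ.*

(ix) *If $\operatorname{conv}\bigcup_{i\in I}\partial_Mg_i(0)$ is weak\* closed, in particular if $\dim Z<\infty$, then LIMCQ $\Rightarrow$ CCCQ.*

(x) *If $T\subseteq G'$, in particular if the active constraints are Clarke regular at $0$, then CCCQ $\Rightarrow$ ZCCQ $\Rightarrow$ KTCCQ $\Rightarrow$ ACCQ.*

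*Proof* If $I=\emptyset$ and $U$ is open, all twenty conditions hold. So we may assume that $I\ne\emptyset$ whenever $U$ is open.

(i) Use Lemma 5(a). By Lemma 2, both kinds of pseudoconvexity of an active $g_i$ say that $g_i(x)<0$ implies $g_i^\circ(0;x)<0$.

(ii) LICCQ excludes alternative (i) of Theorem 3, so $G\neq\emptyset$. An element of $G$ is negative on $\operatorname{conv}\bigcup_{i\in I}\partial_Mg_i(0)$, so CCCQ implies LIMCQ.

Now assume LIMCQ and let $d\in H'$. For $i\in I$, choose $\zeta_i\in\partial_Mg_i(0)$ with $\langle\zeta_i,d\rangle\le0$. The polytope $\operatorname{conv}\{\zeta_i:i\in I\}$ does not contain $0$, so some $e\in Z$ satisfies $\langle\zeta_i,e\rangle<0$ for all $i\in I$. Then $d+se\in H$ for all $s>0$. Hence $\operatorname{cl}H=H'$.

(iii) We first record two consequences of CCCQ. Let $e\in G$. By the definition of $g_i^\circ$, there are $c,\delta>0$ with
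$$g_i(x+te)\le g_i(x)-ct\qquad(i\in I,\ \|x\|<\delta,\ 0<t<\delta).\tag{2}$$
If $d\in A\cup G'$, then $(g_i)'_+(d)\le0$ for $i\in I$. For fixed $s>0$, (2) then gives $g_i(t(d+se))<0$ for all small $t>0$. Thus $d+se\in D$ whenever $d+se\ne0$. Consequently,
$$\text{CCCQ}\ \Longrightarrow\ G'\subseteq\operatorname{cl}D=\operatorname{cl}A.\tag{3}$$

Now assume SCCQ. Pseudoconvexity gives $\bar x\in G$, so CCCQ holds. If $x\in S$ and $\|x\|<\delta$, then (2) and pseudoconvexity give $x+te\in G$ for $0<t<\delta$. Hence $x\in G'$. Since $G'$ is a closed cone, $T\subseteq G'$. By (3), $\operatorname{cl}D=\operatorname{cl}A=T=G'$.

(iv) This follows from Lemma 5(b).

(v) The hypothesis gives $G'=H'$.

(vi) This follows from (3) and Lemma 5(b).

(vii) We have $G'=T=H'$. By (ii), $H$ is a nonempty open subset of $H'$. So $G=\operatorname{int}G'\ne\emptyset$ by Lemma 5(d).

(viii) Apply Theorem 4(b) to $\varphi=\max_{i\in I}g_i$. It gives $d$ with $\varphi'_-(d)<0$. By Lemma 5(d), $d\in\operatorname{int}T=\operatorname{int}G'=G$.

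(ix) If the convex hull is weak* closed, it contains each $\partial_Cg_i(0)$ with $i\in I$, and Theorem 3 applies. In finite dimensions it is the convex hull of a compact set, and hence is compact.

(x) The chain follows from (3) and Lemma 5(b). For Clarke regular constraints and $d\in T$, we have $g_i^\circ(0;d)=(g_i)'_-(d)\le0$, so $T\subseteq G'$. □

The hypothesis $T\subseteq G'$ in (x) is also necessary for ACCQ.

The *profile* of a problem is the set of those of the twenty conditions that it satisfies. To list profiles, we attach a three-letter *word* to $(\operatorname{cl}D,\operatorname{cl}A,T)$. Each of these sets receives the letter

- $\mathsf g$ if it equals $G'$ but not $H'$,
- $\mathsf h$ if it equals $H'$ but not $G'$,
- $\mathsf b$ if it equals both,
- $\mathsf o$ if it equals neither.

The word records exactly which of ZCCQ, KTCCQ, ACCQ, CQ-2, CQ-3 and CQ-4 hold. Put
$$\begin{aligned}
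\mathcal W_1&=\{\mathsf{ooo,\ goo,\ ogo,\ ggo,\ ooh,\ goh,\ ogh,\ ggh,\ ohh,\ ghh,\ hhh}\},\\
\mathcal W_2&=\{\mathsf{oog,\ ogg,\ ggg}\},\qquad \mathcal W_3=\{\mathsf{oob,\ obb,\ bbb}\}.
\end{aligned}$$
In Table 2, the conditions not mentioned are determined by Theorem 6(i)–(iii).

**Table 2** The 66 profiles

| Class | Conditions | Words | Profiles |
|---|---|---|---|
| 1 | CQ-1 fails | $\mathcal W_1\cup\mathcal W_2\cup\mathcal W_3$ | 17 |
| 2 | CQ-1 holds, LIMCQ fails | $\mathcal W_1\cup\mathcal W_2\cup\mathcal W_3$ | 17 |
| 3 | LIMCQ holds, CCCQ fails | $\mathcal W_1$ | 11 |
| 4 | LIMCQ holds, CCCQ fails | $\mathcal W_2$ | 3 |
| 5 | CCCQ holds, SCCQ fails, LICCQ holds or fails | $\mathsf{ooo,\ ggo,\ ggg,\ ooh,\ ggh,\ hhh,\ bbb}$ | 14 |
| 6 | SCCQ holds, LICCQ holds or fails | $\mathsf{ggg,\ bbb}$ | 4 |

The following is the main result of the paper.

**Theorem 7**

(i) *Every assignment of truth values to the twenty conditions that obeys Theorem 6(i)–(vii) appears in Table 2. In particular, so does the profile of every problem in an Asplund space.*

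(ii) *If $2\le\dim Z<\infty$, the profiles occurring in $Z$ are exactly the 52 in Classes 1, 2, 5 and 6.*

(iii) *If $Z$ is infinite-dimensional, all 63 profiles outside Class 4 occur in $Z$. If $Z$ also has an angelic dual ball, no other profile occurs.*

(iv) *There is an Asplund space in which all 66 profiles occur.*

## 5 Proof of the Classification

The constructions use functions that look positively homogeneous at each scale but change slowly from one scale to the next. Put $\tau(r)=\log\log(3+1/r)$ for $r>0$. Then $\eta(r):=r|\tau'(r)|\le1$. As $r\downarrow0$, we have $\tau(r)\to\infty$ and $\eta(r)\to0$.

**Lemma 8** *Let $(h_s)_{s\ge0}$ be positively homogeneous $L$-Lipschitz functions on $Z$ with $|h_s(x)-h_{s'}(x)|\le L|s-s'|\,\|x\|$. Define $g=[h_s]$ by $g(0)=0$ and $g(x)=h_{\tau(\|x\|)}(x)$ for $x\ne0$. Then $g$ is Lipschitz, and*
$$g'_+(d)=\limsup_{s\to\infty}h_s(d),\qquad g'_-(d)=\liminf_{s\to\infty}h_s(d).$$
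*Every element of $\partial_Mg(0)$ is the weak\* limit of a sequence $\xi_j\in\widehat\partial h_{s_j}(y_j)$, where $y_j\in Z$ and $s_j\to\infty$.*

*Proof* The formulas follow from $g(td)/t=h_{\tau(t\|d\|)}(d)$. For $x\ne0$ and $s=\tau(\|x\|)$,
$$|g(y)-h_s(y)|\le\big(L\eta(\|x\|)+o(1)\big)\|y-x\|\qquad(y\to x).\tag{4}$$
Also $|g(y)|\le L\|y\|$. So the pointwise Lipschitz constant of $g$ is at most $2L$ everywhere, and $g$ is $2L$-Lipschitz.

By (4), each $\xi\in\widehat\partial g(x)$ with $x\neq0$ is an $L\eta(\|x\|)$-subgradient of $h_{\tau(\|x\|)}$ at $x$. If $\xi\in\widehat\partial g(0)$ and $\delta>0$, then $g\ge\xi-\delta\|\cdot\|$ on all small spheres. By homogeneity, $\xi$ is a $\delta$-subgradient of $h_s$ at $0$ for all large $s$.

By Theorem 1(iv), an $\varepsilon$-subgradient of $h_s$ with $\varepsilon>0$ lies within $2\varepsilon$ of a Fréchet subgradient of $h_s$ at some point. Theorem 1(i) now gives the last assertion. □

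*Proof of Theorem 7* We begin with (i). If a word contains $\mathsf b$, then Theorem 6(v) allows only the letters $\mathsf o$ and $\mathsf b$, and Theorem 6(iv) puts the word in $\mathcal W_3$. Otherwise, Theorem 6(iv) shows that the letters $\mathsf h$ form a final segment and excludes $\mathsf{gog}$. This leaves $\mathcal W_1\cup\mathcal W_2$.

If LIMCQ holds and CCCQ fails, Theorem 6(vii) excludes $\mathcal W_3$. If CCCQ holds, Theorem 6(vi) makes the first two letters equal and excludes $\mathsf{oog}$ and $\mathsf{oob}$. This leaves the seven words of Class 5. Under SCCQ, only $\mathsf{ggg}$ and $\mathsf{bbb}$ remain. This proves (i).

Theorem 6(viii) excludes Class 4 when the dual ball is angelic, and Theorem 6(ix) excludes Classes 3 and 4 in finite dimensions. It remains to realize the profiles.

In all the examples, $U=Z$ and every constraint is active. For linearly independent $u,v\in Z^*$, put
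$$P_\theta=\{d:\ v(d)\ge\theta|u(d)|\},\qquad P_\infty=\{d:\ u(d)=0,\ v(d)\ge0\}.$$
Then $P_\infty\subsetneq P_1\subsetneq P_0\subsetneq P_{-1}$.

**Case 1: Classes 1 and 2, when $\dim Z\ge2$.** For nonzero closed cones $K_1\subseteq K_2\subseteq K_3$, consider the closed set
$$S_0=K_1\cup\bigcup_{n\ge1}\{x\in K_2:\|x\|=1/n\}\cup\bigcup_{n\ge1}\{x\in K_3:\|x\|=2^{-n}\}.$$
We claim that its cones at $0$ are $(\operatorname{cl}D,\operatorname{cl}A,T)=(K_1,K_2,K_3)$.

Clearly $T=K_3$. A ray outside $K_1$ meets $S_0$ in a countable set, so $D=K_1\setminus\{0\}$. Since $(n+1)/n\to1$, we have $K_2\setminus\{0\}\subseteq A$. Suppose that $d\notin K_2$ and $\alpha(t)/t\to d$ with $\alpha(t)\in S_0$. Then $\|\alpha(t)\|$ is a power of $2$ for small $t$. Along $t\|d\|=3\cdot2^{-n}$, this contradicts $\|\alpha(t)\|/t\to\|d\|$. The claim follows.

Given a word, choose $\theta$ and $K_1,K_2,K_3$ as follows.

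- For a word in $\mathcal W_1\cup\mathcal W_2$, put $\theta=1$. Replace $\mathsf g$ by $P_1$ and $\mathsf h$ by $P_{-1}$. Replace $\mathsf o$ by $P_\infty$ if some later letter is $\mathsf g$, and by $P_0$ otherwise.
- For a word in $\mathcal W_3$, put $\theta=0$. Replace $\mathsf b$ by $P_0$ and $\mathsf o$ by $P_\infty$.

Then $K_1\subseteq K_2\subseteq K_3\subseteq P_{-\theta}$. Take
$$g_1=-\theta|u|-v,\qquad g_2=\max\{g_1,0\}+\operatorname{dist}(\cdot,S_0)^2 .$$
The feasible set is $S_0$. The squared distance has strict derivative $0$ at $0$, so
$$g_1^\circ(0;\cdot)=\theta|u|-v,\qquad g_2^\circ(0;\cdot)=\max\{\theta|u|-v,0\},\qquad 0\in\partial_Mg_2(0).$$
Hence $G'=P_\theta$, $H'=P_{-\theta}$ and $H=\{v>-\theta|u|\}$. The problem has the prescribed word, CQ-1 holds, and LIMCQ fails. This gives Class 2.

Adding the constraint $g_3\equiv0$ makes $H$ empty and leaves $S$, $G'$ and $H'$ unchanged. This gives Class 1.

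**Case 2: Classes 5 and 6, when $\dim Z\ge2$.** Let $\alpha\le\beta$ be real numbers, and put $\theta=\max\{|\alpha|,|\beta|\}$. Take the single constraint
$$g=[\,q(s)|u|-v\,],\qquad q(s)=\tfrac12(\alpha+\beta)+\tfrac12(\beta-\alpha)\sin s.$$
By Lemma 8, $\partial_Mg(0)\subseteq\{\lambda u-v:|\lambda|\le\theta\}$. So LICCQ holds and $g^\circ(0;\cdot)\le\theta|u|-v$. Equality holds, because (1) gives
$$g^\circ(0;d)\ge\max\{g'_+(d),\,-g'_-(-d)\}.\tag{5}$$
By Lemma 5 and (3),
$$G'=P_\theta,\qquad H'=P_{-\theta},\qquad\operatorname{cl}D=\operatorname{cl}A=P_\beta,\qquad T=P_\alpha.$$
We obtain six of the seven words:

| $(\alpha,\beta)$ | $(0,0)$ | $(1,1)$ | $(0,1)$ | $(-1,1)$ | $(-1,0)$ | $(-1,-1)$ |
|---|---|---|---|---|---|---|
| Word | $\mathsf{bbb}$ | $\mathsf{ggg}$ | $\mathsf{ggo}$ | $\mathsf{ggh}$ | $\mathsf{ooh}$ | $\mathsf{hhh}$ |

For $g=[\,(\sin s)\max\{u,0\}-v\,]$, the same argument gives LICCQ, $G'=P_1$, $H'=P_{-1}$ and
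$$\operatorname{cl}D=\operatorname{cl}A=\{v\ge\max\{u,0\}\},\qquad T=\{v\ge-\max\{u,0\}\}.$$
Its word is $\mathsf{ooo}$.

The first two examples are the convex functions $-v$ and $|u|-v$, and they satisfy SCCQ. In any of the seven examples, replacing $g$ by $\min\{g,1-\|\cdot\|\}$ changes nothing near $0$. The new function is negative at $-e\notin G$ whenever $e\in G$ and $\|e\|>1$, so SCCQ fails. Finally, listing a constraint twice destroys LICCQ and affects no other condition. This gives all of Classes 5 and 6.

**Case 3: Class 3, when $\dim Z=\infty$.** Choose an infinite biorthogonal system with functionals of norm one, and list the functionals as $u,v,a_1,b_1,a_2,b_2,\dots$. For complex $z$ with $|z|<1$, put
$$\gamma(z)=\sum_{k\ge1}\big(\operatorname{Re}(z^k)\,a_k+\operatorname{Im}(z^k)\,b_k\big)\in Z^*,\qquad \hat x(z)=\langle\gamma(z),x\rangle.$$
The map $\gamma$ is Lipschitz on $\{|z|\le1/2\}$. Each $\hat x$ is harmonic and vanishes at $0$.

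Let $N=\{x:\hat x\equiv0\}$. This is a proper closed subspace on which $u$ and $v$ are still independent. Let $\Gamma$ and $\Gamma'$ be the circles about $0$ of radii $1/4$ and $1/2$. If $d\notin N$, then $\hat d$ has mean zero on $\Gamma$ and does not vanish identically there, so it takes both signs on $\Gamma$.

The functionals $\gamma(z)$ with $z\ne0$ are linearly independent. Indeed, a finite real relation $\sum_jc_j\gamma(z_j)=0$ gives $\sum_jc_jz_j^k=0$ for all $k\ge1$, and Vandermonde's determinant applies. Therefore the norm compact set
$$\Omega=\{\gamma(z)-\lambda\gamma(\omega):\ z\in\Gamma,\ \omega\in\Gamma',\ \lambda\in[-1,1]\}$$
satisfies $0\notin\operatorname{conv}\Omega$.

We use four constraints. The first three are
$$f_1(x)=\min_{z\in\Gamma}\hat x(z),\qquad f_2=\big[\gamma\big(\tfrac14\exp(is)\big)\big],\qquad f_3=f_2+\|\cdot\|^2.$$

For the fourth, let $\Phi$ consist of the restrictions to $\Gamma$ of the harmonic functions $\{|z|<1/2\}\to[-1,1]$ that vanish at $0$. It is a compact convex subset of $C(\Gamma)$. So $\Phi\times\Gamma'$ is compact, and any two of its points are joined by a Lipschitz path.

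Choose a 1-Lipschitz curve $s\mapsto(p_s,\omega_s)$ in $\Phi\times\Gamma'$ and times $0=s_1<s_2<\cdots$ with $s_{n+1}\ge s_n+1$, such that during $[s_n,s_{n+1}]$ the curve comes within $n^{-2}$ of every point of $\Phi\times\Gamma'$. Let $\varepsilon_s$ be affine on each of these intervals, with $\varepsilon_{s_n}=2/n$. Put
$$M(p,\omega,x)=\min_{z\in\Gamma}\big(\hat x(z)-p(z)\hat x(\omega)\big),\qquad\rho(x)=\max_{\Gamma'}|\hat x|,$$
$$h_s=M(p_s,\omega_s,\cdot)+\varepsilon_s\rho,\qquad f_4=[h_s].$$
There is a constant $L_0$ such that $M(\cdot,\cdot,x)$ is $L_0\|x\|$-Lipschitz for every $x$, so Lemma 8 applies.

The function minimized in the definition of $M$ has mean zero on $\Gamma$. Hence $M\le0$ and $(f_4)'_+\le0$ on $Z$. Also $f_4=0$ on $N$.

Let $d\notin N$, and choose $\omega\in\Gamma'$ with $|\hat d(\omega)|=\rho(d)>0$. By the maximum principle, $p=\hat d/\hat d(\omega)$ belongs to $\Phi$, and $M(p,\omega,d)=0$. So for each large $n$ there is $s\in[s_n,s_{n+1}]$ with
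$$h_s(d)\ge\frac{\rho(d)}n-\frac{L_0\|d\|}{n^2}>0 .$$
Thus $d$ is not a feasible direction for $f_4$.

Next, $\partial_Mf_j(0)\subseteq\Omega$ for $j=1,\dots,4$. For $f_2$ and $f_3$ this follows from Lemma 8 and Theorem 1(iii). For $f_4$, let $\xi\in\widehat\partial h_s(x)$, let $z$ attain the minimum at $x$, and put $\ell=\gamma(z)-p_s(z)\gamma(\omega_s)\in\Omega$. The function $\ell+\varepsilon_s\rho$ majorizes $h_s$ and agrees with it at $x$. Hence $\|\xi-\ell\|\le\varepsilon_s\operatorname{Lip}(\rho)$, and Lemma 8 gives the inclusion. For $f_1$, use the same argument with $p_s=0$ and $\varepsilon_s=0$.

Consider each $f_j$ as a single constraint. Then LIMCQ holds, and $N\subseteq G'$ because the elements of $\Omega$ vanish on $N$. Inequality (5) gives $f_j^\circ(0;d)\ge\max_\Gamma\hat d$; for $f_4$, use a sequence of times $s\to\infty$ along which $p_s\to0$. Hence $G'=N$. This set has empty interior, so CCCQ fails. Since $(f_j)'_-\le0$ on $Z$, Lemma 5 gives $T=H'=Z$. Lemma 5(d) and the values of $f_j$ along rays give:

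| Constraint | $D$ | $A$ | Word |
|---|---|---|---|
| $f_1$ | $Z\setminus\{0\}$ | $Z\setminus\{0\}$ | $\mathsf{hhh}$ |
| $f_2$ | $N\setminus\{0\}$ | $N\setminus\{0\}$ | $\mathsf{ggh}$ |
| $f_3$ | $\emptyset$ | $N\setminus\{0\}$ | $\mathsf{ogh}$ |
| $f_4$ | $N\setminus\{0\}$ | $Z\setminus\{0\}$ | $\mathsf{ghh}$ |

For the other seven words, we add one of the following constraints from Case 2:
$$k_1=|u|-v,\qquad k_2=-|u|-v,\qquad k_3=[\,(\sin s)|u|-v\,].$$
Their triples $(D\cup\{0\},A\cup\{0\},T)$ are $(P_1,P_1,P_1)$, $(P_{-1},P_{-1},P_{-1})$ and $(P_1,P_1,P_{-1})$.

At the vector of the biorthogonal system that corresponds to $v$, every element of $\partial_Mk_l(0)$ takes the value $-1$ and every element of $\Omega$ vanishes. So each pair $(f_j,k_l)$ satisfies LIMCQ. It has $G'=N\cap P_1$ and $H'=P_{-1}$, and CCCQ fails.

The cone $D$ of a pair is the intersection of the two individual cones, and by Lemma 5(d) so is $A$. The same holds for $T$ in the pairs below, because $k_1(td)/t$ and $k_2(td)/t$ do not depend on $t$, and $(f_4)'_+\le0$. We obtain:

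| Pair | $f_1,k_1$ | $f_2,k_1$ | $f_3,k_1$ | $f_4,k_1$ | $f_2,k_2$ | $f_4,k_2$ | $f_4,k_3$ |
|---|---|---|---|---|---|---|---|
| Word | $\mathsf{ooo}$ | $\mathsf{ggo}$ | $\mathsf{ogo}$ | $\mathsf{goo}$ | $\mathsf{ooh}$ | $\mathsf{ohh}$ | $\mathsf{goh}$ |

This exhausts $\mathcal W_1$. Parts (ii) and (iii) are now proved.

**Case 4: Class 4, in a suitable space.** The construction adapts the classical Arens space by means of an unbounded scale, a standard tool of set-theoretic topology [6]. Write $\mathbb N=\{0,1,\dots\}$. In ZFC there is a well-ordered family $(w_\alpha)_{\alpha<\mathfrak b}$ of increasing functions $\mathbb N\to\mathbb N$ with two properties [6]:

- if $\alpha<\beta$, then $w_\alpha(k)\le w_\beta(k)$ for all large $k$;
- no single function eventually dominates every $w_\alpha$.

Let $\Delta=\{(n,k)\in\mathbb N^2:k\le n\}$. Consider its subsets
$$C_n=\{(n,k):k\le n\},\qquad R_k=\{(n,k):n\ge k\},\qquad B_\alpha=\{(n,k)\in\Delta:n\le w_\alpha(k)\}.$$
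The sets $R_k$ are disjoint, each $R_k\cap B_\alpha$ is finite, and $B_\alpha\setminus B_\beta$ is finite for $\alpha<\beta$. Call the indicator functions of the singletons, of the $R_k$ and of the $B_\alpha$ the *generators*. Let $Z$ be their closed linear span in $\ell_\infty(\Delta)$.

*The space $Z$ is Asplund.* A separable subspace lies in the closed span $Z_0$ of the generators given by the singletons, the $R_k$, and countably many $B_\alpha$. By the relations just listed, $Z_0$ is a closed subalgebra of $\ell_\infty(\Delta)$. So $Z_0$ is isometric to $C_0(\Sigma)$, where $\Sigma$ is its set of nonzero characters.

A character takes only the values $0$ and $1$ on generators. If it is $1$ on a singleton, it is a point evaluation. Otherwise, either it is $1$ on one $R_k$ and $0$ on all other generators, or it vanishes on all $R_k$ and is determined by the least $\alpha$ for which it is $1$ on $B_\alpha$. Thus $\Sigma$ is countable and $Z_0^*=\ell_1(\Sigma)$ is separable. The duals of all subspaces of $Z_0$ are therefore separable.

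*Two properties of the sets $C_n$.* Put $\sigma_n(x)=\max_{C_n}x$. The first property is
$$\liminf_{n\to\infty}\sigma_n(x)\ge0\qquad(x\in Z).\tag{6}$$
Indeed, if $x$ is a finite combination of generators and $R_k$ is not among the sets used, then $x(n,k)=0$ for all large $n$. The general case follows by density.

For the second property, let $\mu_j$ be probability measures on $C_{n_j}\cup C_{n_j+1}$, with $n_j\to\infty$, and suppose that $\mu_j\to\nu$ weak* in $Z^*$. Clearly $\nu$ vanishes on finitely supported vectors and is nonnegative on all generators. We claim that
$$\nu\text{ is positive on some generator.}\tag{7}$$

Suppose that $\nu(1_{R_k})=0$ for all $k$. After passing to a subsequence, $\mu_j(R_0\cup\dots\cup R_j)\le1/j$. There is $\alpha$ with $w_\alpha(j)>n_j+1$ for infinitely many $j$. For such $j$, every $(n,k)\in C_{n_j}\cup C_{n_j+1}$ with $k>j$ satisfies $n<w_\alpha(j)\le w_\alpha(k)$. Hence $\mu_j(B_\alpha)\ge1-1/j$, and $\nu(1_{B_\alpha})=1$. This proves (7).

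*The constraint.* Let $(c_p)_{p\in\Delta}$ be nonnegative and summable. Put $F(x)=\sum_pc_p|x(p)|$ and $g=[h_s]$, where
$$h_s=(n+1-s)\sigma_n+(s-n)\sigma_{n+1}+F\qquad(n\le s\le n+1).$$
Every subgradient of the convex function $h_s$ has the form $\mu+\xi$. Here $\mu$ is a probability measure on $C_n\cup C_{n+1}$, and $\xi$ belongs to the norm compact set
$$\Xi=\{\xi\in\ell_1(\Delta):|\xi_p|\le c_p\text{ for all }p\}.$$
By Lemma 8, every element of $\partial_Mg(0)$ has the form $\nu+\xi$, with $\nu$ as in (7) and $\xi\in\Xi$.

Suppose that a finite convex combination $\sum_l\lambda_l(\nu_l+\xi_l)$ is zero. Evaluation on finitely supported vectors gives $\sum_l\lambda_l\xi_l=0$ in $\ell_1(\Delta)$. Hence $\sum_l\lambda_l\nu_l=0$. This contradicts (7), since every $\nu_l$ is nonnegative on the generators. So the single constraint $g$ satisfies LIMCQ.

Take either $c_p>0$ for all $p$, or $c_p=0$ exactly for $p=(0,0)$. Then $N:=\{F=0\}$ is $\{0\}$ or the line spanned by $1_{\{(0,0)\}}$, respectively. Every element of $\partial_Mg(0)$ vanishes on $N$, and (6) gives $g'_-\ge F$. By Lemma 5(d),
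$$N\subseteq G'\subseteq A\cup\{0\}\subseteq T\subseteq N.$$
So ACCQ holds. CCCQ fails because $N$ has empty interior, and then CQ-4 fails by Theorem 6(vii).

If $N=\{0\}$, then $D=A=\emptyset$ and the word is $\mathsf{oog}$. If $N$ is the line, then $g$ vanishes on $N$ near $0$ and the word is $\mathsf{ggg}$. In the latter case, replacing $g$ by $g+\|\cdot\|^2$ makes $D$ empty and leaves $\partial_Mg(0)$, $A$ and $T$ unchanged. This gives $\mathsf{ogg}$.

The space $Z$ is infinite-dimensional, so the other 63 profiles also occur in it. This proves (iv). □

Theorem 7 shows that Theorem 6 is complete. Every propositional statement about the twenty conditions that holds for all problems in all Asplund spaces is a logical consequence of Theorem 6(i)–(vii). For a fixed infinite-dimensional Asplund space with angelic dual ball, one has to add only part (viii). For a fixed finite dimension at least two, one has to add only LIMCQ $\Rightarrow$ CCCQ.

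In particular, LIMCQ implies CMCQ for all problems in $Z$ if and only if $\dim Z<\infty$. Without a hypothesis such as $T\subseteq G'$, each of the three implications in Theorem 6(x) already fails in the plane.

Finally, the restriction to Asplund spaces is necessary.

**Proposition 9** *If a real Banach space $Y$ is not Asplund, then each of the nine equivalences in Theorem 6(i) fails for some problem in $Y$.*

*Proof* The space $Y$ has an equivalent rough norm $|\cdot|$ [5, Section I.5]. This means that, for some $\varepsilon_0>0$,
$$\limsup_{y\to0}\frac{|x+y|+|x-y|-2|x|}{\|y\|}\ge\varepsilon_0\qquad(x\in Y).$$
So $g=-|\cdot|$ has no $\varepsilon$-subgradient at any point when $\varepsilon<\varepsilon_0/2$. Hence $\partial_Mg(0)=\emptyset$.

Take $U=Y$ and the single constraint $g$, so that $S=Y$. With $\partial_M$ we have $G=G'=Y$ and $H=H'=\emptyset$. With $\partial_C$ we have $G=\emptyset$, $G'=\{0\}$ and $H'=Y$. Also, $g$ is $\partial_M$-pseudoconvex at $0$ but not $\partial_C$-pseudoconvex there. In the first five rows of Table 1, only the Mordukhovich condition holds. In the last three rows, only the Clarke condition holds. After the zero function is added as a second constraint, CQ-5 holds and CQ-1 fails. □

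We have not characterized the Asplund spaces in which Class 4 is absent. Theorem 6(viii) gives a sufficient condition.
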